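\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\BE}{\mathrm{BE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Smooth Non-Stationary Bandits via Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit problem whose mean rewards drift smoothly is easier than one whose mean rewards are only Lipschitz in time. Jia, Xie, Kallus and Frazier established this separation by showing that their Budgeted Exploration policy has $\tilde O(k^{4/5}T^{3/5})$ regret on $k$-armed, $2$-H\"older instances. Their proof classifies the points where the best arm changes and amortizes the cost of these points over all pairs of arms. We give a short, self-contained proof for the same policy. Adding one parabola to every reward curve makes all the curves convex, and hence their maximum too. A single second difference then shows that the gap of an arm can at most double within an epoch, up to errors that telescope. The argument also improves the bound to $\tilde O(k^{2/5}T^{3/5})$. We add a short proof of the $\Omega(T^{(\beta+1)/(2\beta+1)})$ lower bound for every integer smoothness $\beta\ge1$, in a form which shows that $k^{2/5}$ is optimal.
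\end{abstract}

\section{Introduction}

A decision maker in a changing environment must decide how long old observations remain useful. In multi-armed bandits, the simplest answer is to divide time into \emph{epochs} and learn from scratch in each. If an epoch takes a fraction $\Delta$ of the $T$ rounds, relearning costs about $\sqrt{T/\Delta}$ in total. If the mean rewards are Lipschitz in time, ignoring the changes inside the epochs costs about $\Delta T$. Balancing the two gives the $T^{2/3}$ rate of \citet{besbes}.

\citet{jia} found that the second cost drops to $\Delta^2T$ when the mean rewards have Lipschitz \textbf{derivatives}, which gives the rate $T^{3/5}$. This gain does not hold epoch by epoch. When two reward curves cross steeply, that one epoch can cost as much as the total allowed for all epochs. Some amortization is therefore needed.

Their amortization follows the crossings. It separates fast crossings from slow ones, assigns an energy to each fast crossing, and charges that energy to the distance from a stationary point. With $k$ arms this is done for each ordered pair, at the price of a factor $k^2$. This raises the following question.
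\begin{center}
Q: \emph{Can we obtain the $T^{3/5}$ rate without tracking the crossings?}
\end{center}

We can. Let $g_a(t)$ be the gap between the best mean reward and that of arm $a$ in round $t$, and let $L$ be the smoothness constant. We show that
\begin{equation}\label{eq:key}
g_a(t')\le 2g_a(t)+\eps_i\qquad\text{for all arms $a$ and all rounds $t,t'$ in epoch $i$},
\end{equation}
where $\sum_i\eps_i\le12L\Delta$. Here $\eps_i/\Delta$ is the increase, around epoch $i$, in the slope of \textbf{one} convex function. The amortization becomes a telescoping sum, in which the number of arms does not appear.

\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{A doubling inequality.} We prove \eqref{eq:key} in a few lines (Lemma \ref{lem:key}). It replaces the stationary points, the fast and slow crossings, and the potential function of the original analysis.
\item \textbf{Upper bounds.} We keep the policy and the assumptions of \citet{jia}.
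\begin{enumerate}
\item \textbf{The original theorems.} We recover their one-armed and $k$-armed bounds for $\beta=2$, including the logarithmic factors and the orders of the parameters (Theorems \ref{thm:one} and \ref{thm:k}(i)).
\item \textbf{Optimal dependence on $k$.} With different parameters, the same proof gives $k^{2/5}$ in place of $k^{4/5}$ (Theorem \ref{thm:k}(ii)). We know of no earlier proof of this rate for this class of instances.
\item \textbf{No imported regret bound.} The only outside tool in these proofs is the maximal inequality for nonnegative supermartingales.
\end{enumerate}
\item \textbf{Lower bounds.} We recover their lower rate for every integer $\beta\ge1$, together with its dependence on $k$ and $L$ (Theorem \ref{thm:lb}). The testing argument is standard. A power of the sine function replaces their recursively built curves.
\end{enumerate}

\section{Formulation}

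There are $T\ge2$ rounds and a set $[k]=\{1,\dots,k\}$ of $k\ge2$ arms. The rewards $Z_a^t$ are independent, with means $r_a(t)\in[-1,1]$. They are $1$-subgaussian, that is, $\mathbb E\exp(\lambda(Z_a^t-r_a(t)))\le\exp(\lambda^2/2)$ for all real $\lambda$. In round $t$, a \emph{policy} picks an arm $A_t$, using its past observations and possibly its own randomness, and observes $Z_{A_t}^t$.

By $k=1$ we mean the \emph{one-armed} setting, where the arms are $0$ and $1$ and it is known that $r_0\equiv0$. Logarithms are natural. The notation $O(\cdot)$ hides absolute constants, $O_L(\cdot)$ hides constants depending on $L$, and $\tilde O(\cdot)$ hides these and logarithmic factors.

\subsection{The H\"older Class}

\begin{definition}[Smooth Instances]
Let $L>0$ and let $\beta\ge1$ be an integer. The class $\Sigma(\beta,L)$ consists of the $(\beta-1)$-times differentiable functions $\mu:[0,1]\to\mathbb R$ for which both $\mu$ and $\mu^{(\beta-1)}$ are $L$-Lipschitz. The family $\Sigma_k(\beta,L)$ consists of the $k$-armed instances in which each arm $a$ satisfies $r_a(t)=\mu_a(t/T)$ for some $\mu_a\in\Sigma(\beta,L)$.
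\end{definition}

\subsection{The Regret}

\begin{definition}[Gaps and Regret]
Let $r^*(t)=\max_a r_a(t)$. The \emph{gap} of arm $a$ is $g_a(t)=r^*(t)-r_a(t)\in[0,2]$. The \emph{regret} of a policy $A$ is $\mathbb E\sum_{t=1}^Tg_{A_t}(t)$, and $\Reg(A,\mathcal F)$ is its supremum over a family $\mathcal F$ of instances.
\end{definition}

We call $g_{A_t}(t)$ the \emph{cost} of round $t$. The regret is never more than $2T$.

Throughout, the epoch length is an integer $n\in[T]$. We write $\Delta=n/T$ and $x_i=i\Delta$ for $i\in\mathbb Z$. Epoch $i$ consists of the rounds $t\in[T]$ with $x_{i-1}<t/T\le x_i$. There are $m=\lceil1/\Delta\rceil\le2/\Delta$ epochs, and the last may be short.

\section{Related Work}

We group the closest work by what it assumes to be regular, and then list the classical ideas that we use.

\medskip\noindent\textbf{Smooth Rewards.}
The model, the policy and the $T^{3/5}$ rate are due to \citet{jia}. Their conference paper treats two arms. The $k$-armed theorem is in the extended version, whose numbering we follow. The insight that steep crossings must be rare is also theirs, and our telescoping sum expresses it for all arms at once. Restarting under a variation budget was analyzed by \citet{besbes}.

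\medskip\noindent\textbf{Smooth Gaps.}
\citet{suk} obtains the rate $k^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}$ for every $\beta>0$, without knowledge of the smoothness, and a matching lower bound. His upper bound counts significant shifts and then invokes the guarantee of \citet{sukkpotufe} for a multi-scale algorithm. \citet{akhtar} extend this approach to a continuum of arms.

Both papers assume that the \emph{gaps} are H\"older. For $\beta=2$ this excludes the steep crossings that cause the difficulty here. For example, if $\mu_0=0$ and $\mu_1(x)=x-\frac12$, both gaps have a corner, and their H\"older coefficient is of order $T$. Thus those theorems, as stated, do not give the bound of \citet{jia}. \citet{akhtar} use the nonnegativity of a smooth gap to limit its growth away from a zero, and nonnegativity plays a similar role for us.

\medskip\noindent\textbf{Multiplicatively Stable Gaps.}
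\citet{manegueu} \emph{assume} that time splits into segments on which each gap either stays small or varies by at most a constant factor. They also limit the short-term movement of $r^*$, and they analyze a change-detection policy. Inequality \eqref{eq:key} is a close relative of their assumption. We \emph{derive} it from smoothness, on a fixed grid and with summable errors.

\medskip\noindent\textbf{Classical Ingredients.}
That a maximum of uniformly smooth functions becomes convex after adding a parabola is a basic fact about semiconvexity \citep{cannarsa}. Combining nonnegativity with a curvature bound is the idea behind the inequality of \citet{glaeser}. Discarding a population whose cumulative sum trails the leader goes back to \citet{paulson}. Our lower bound runs the hidden-arm argument of \citet{auer} in each epoch, as in \citet{besbes}, with smooth bumps as in nonparametric statistics \citep{tsybakov}.

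\section{Lower Bounds}

In each epoch we hide a small bump on a random arm. The bump is low enough that the arm cannot be identified before the epoch ends.

\subsection{Building a Bump}

Given $\beta$, $L$ and the epoch length, define
\[
h=L\Big(\frac{\Delta}{\pi\beta}\Big)^{\beta},\qquad
\psi(x)=h\,\Big|\sin\frac{\pi x}{\Delta}\Big|^{\beta}.
\]

\begin{proposition}[Bumps Join Smoothly]\label{prop:bump}
If $\mu:[0,1]\to\mathbb R$ coincides with one of $0,\psi,-\psi$ on each interval $[x_{i-1},x_i]\cap[0,1]$, then $\mu\in\Sigma(\beta,L)$.
\end{proposition}

\begin{definition}[The Hard Family]\label{def:family}
Choose an arm $v_i$ for each epoch $i$. If $k\ge2$, then on epoch $i$ arm $v_i$ has mean $\psi$ and all other arms have mean $0$. If $k=1$, then on epoch $i$ arm $1$ has mean $\psi$ when $v_i=1$ and mean $-\psi$ when $v_i=0$. All rewards take values in $\{\pm1\}$.
\end{definition}

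In both cases, every arm other than $v_i$ has gap $\psi(t/T)$ in round $t$ of epoch $i$.

\subsection{The Main Lower Bound}

\begin{theorem}[Lower Bound]\label{thm:lb}
For every integer $\beta\ge1$ and every $L>0$ there are constants $c_\beta,C_{\beta,L}>0$ such that, for all $k\ge1$, all $T\ge C_{\beta,L}\,k$ and every policy $A$,
\[
\Reg(A,\Sigma_k(\beta,L))\ge c_\beta\,L^{\frac1{2\beta+1}}\,k^{\frac\beta{2\beta+1}}\,T^{\frac{\beta+1}{2\beta+1}}.
\]
\end{theorem}

The case $k=1$ gives the rate in Theorem 4.4 of \citet{jia}, with a different hard family and constant. To prove it, we choose $n$ so that $nh^2\approx k/8$. In every round the policy then misses $v_i$ with probability at least $1/4$, so the regret is of order $hT$. Appendix \ref{app:lb} contains the proofs for this section.

\section{Upper Bounds for the One-armed Setting}

The one-armed setting shows the use of \eqref{eq:key} most directly. The two lemmas of this section hold for any number of arms.

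\subsection{The Budgeted Exploration Policy}

The \emph{score} of an arm is the sum of the rewards collected from it in the current epoch. The policy $\BE(B,\Delta)$ of \citet{jia} has a budget $B>0$. In each epoch it pulls arm $1$ until the score of that arm drops below $-B$, and it pulls arm $0$ for the rest of the epoch.

\subsection{A $T^{3/5}$ Upper Bound for $\beta=2$}

We first state a bound for general parameters.

\begin{proposition}[Generic Upper Bound, $k=1$]\label{prop:one}
If $B^2\ge2\Delta T\log T$, then
\[
\Reg(\BE(B,\Delta),\Sigma_1(2,L))\le\frac{4B+6}{\Delta}+12L\Delta^2T.
\]
\end{proposition}

The following choice balances the terms, both here and for general $k$:
\begin{equation}\label{eq:tune}
n=\min\Big\{T,\ \big\lceil L^{-2/5}(k\log T)^{1/5}T^{4/5}\big\rceil\Big\},\qquad
B=\sqrt{\frac{2n\log T}{k}}.
\end{equation}

\begin{theorem}[Upper Bound, $k=1$]\label{thm:one}
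With the parameters \eqref{eq:tune}, which satisfy $\Delta=\tilde O(T^{-1/5})$ and $B=\tilde O(T^{2/5})$,
\[
\Reg(\BE(B,\Delta),\Sigma_1(2,L))=O\Big(L^{1/5}T^{3/5}\log^{2/5}T+\sqrt{T\log T}\Big).
\]
\end{theorem}

The first term dominates once $\log T\le L^2T$, so this gives Theorem 5.4 of \citet{jia}. The proof rests on the following deterministic fact.

\begin{lemma}[Key Lemma: Gaps at Most Double]\label{lem:key}
For every $k\ge1$ and every instance in $\Sigma_k(2,L)$, there are $\eps_1,\dots,\eps_m\ge0$ with $\sum_i\eps_i\le12L\Delta$ such that
\[
g_a(t')\le2g_a(t)+\eps_i
\]
for every arm $a$, every epoch $i$ and all rounds $t,t'$ in that epoch.
\end{lemma}

To see why, add $Lx^2/2$ to every reward curve. The gaps do not change, and each now has the form $F-f_a$, where $f_a$ and $F=\max_bf_b$ are convex. So a gap is a nonnegative function that bends upward no more than $F$ does. If it grew too quickly on one side of a point, it would be negative on the other. The proof is in Appendix \ref{app:key}.

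We also need a standard bound on the \emph{noise} $Z_a^t-r_a(t)$.

\begin{lemma}[Noise Stays Small]\label{lem:noise}
Fix a policy, an epoch and an arm. Let $y>0$, and let $N\ge0$ be an integer with $2N\log T\le y^2$. With probability at least $1-2/T$, the total noise collected from the arm in the epoch stays in $[-y,y]$ for as long as the arm has been pulled at most $N$ times in the epoch.
\end{lemma}

Proposition \ref{prop:one} now follows quickly. If $r_1$ keeps its sign on an epoch, the budget limits the cost to about $2B$. Otherwise each arm has gap $0$ somewhere in the epoch, so all gaps there are at most $\eps_i$. See Appendices \ref{app:noise} and \ref{app:one}.

\section{Multi-Armed Setting}

For $k\ge2$, the policy of \citet{jia} pulls the alive arms in turn and drops those that trail the leader by more than $B$; see Algorithm \ref{alg:BE}. We call one pass over the alive arms a \emph{sweep}. Once a single arm is left, a sweep is just one pull of that arm.

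\begin{algorithm}[h]
\caption{Budgeted Exploration $\BE(B,\Delta)$ for $k\ge2$}\label{alg:BE}
\begin{algorithmic}[1]
\For{each epoch}
\State Declare all arms alive and set their scores to $0$
\While{the epoch has enough rounds left for a sweep}
\State Pull each alive arm once and add the reward to its score
\State Remove each arm whose score is more than $B$ below the highest alive score
\EndWhile
\State Spend the leftover rounds (fewer than $k$) on any alive arms
\EndFor
\end{algorithmic}
\end{algorithm}

Our generic bound needs no relation between $B$ and $\Delta$.

\begin{proposition}[Generic Upper Bound, $k\ge2$]\label{prop:k}
For every budget and every epoch length,
\[
\Reg(\BE(B,\Delta),\Sigma_k(2,L))=O\Big(\frac{kB}{\Delta}+\frac{T\log T}{B}+L\Delta^2T\Big).
\]
\end{proposition}

Proposition 6.1 of \citet{jia} assumes $B^2\ge k^{-1}\Delta T\log T\log k$. Under that condition our middle term is absorbed by the first. We then recover their proposition up to an absolute constant, with $L\Delta^2T$ in place of $k^2L\Delta^2T$. Substituting parameters (Appendix \ref{app:tune}) gives the main theorem.

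\begin{theorem}[Upper Bound, $k\ge2$]\label{thm:k}
Let $k\ge2$ and $L>0$.
\begin{enumerate}
\item[(i)] Let $\ell=\log k\log T$, $n=\lceil k^{-3/5}T^{4/5}\ell^{1/5}\rceil$ and $B=\sqrt{n\ell/k}$. Then
\[
\Reg(\BE(B,\Delta),\Sigma_k(2,L))=O_L\big(k^{4/5}T^{3/5}\log^{2/5}k\,\log^{2/5}T\big).
\]
\item[(ii)] With the parameters \eqref{eq:tune},
\[
\Reg(\BE(B,\Delta),\Sigma_k(2,L))=O\Big(L^{1/5}k^{2/5}T^{3/5}\log^{2/5}T+\sqrt{kT\log T}\Big).
\]
\end{enumerate}
\end{theorem}

Part (i) is Theorem 6.2 of \citet{jia}, with their parameters up to rounding and factors that depend only on $L$. In part (ii), the first term dominates once $k\log T\le L^2T$. It matches Theorem \ref{thm:lb} in $L$, $k$ and $T$, up to the factor $\log^{2/5}T$.

The proof of Proposition \ref{prop:k} treats all epochs alike. It follows the policy only for an initial number $N$ of sweeps. We choose $N$ so that neither the noise nor a gap of size $\eps_i$ can use up the budget in that time. There are three steps.
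\begin{enumerate}
\item The arm that is best at the start of the epoch has gap at most $\eps_i$ throughout, so it survives these sweeps.
\item Any arm that keeps up with it has cost at most $2B$ so far.
\item An arm that survives all $N$ sweeps therefore had gap at most $2B/N$ in some round. By Lemma \ref{lem:key}, its gap is small in \textbf{every} round of the epoch.
\end{enumerate}
After sweep $N$ it does not matter which arms are removed, so no further control of the noise is needed. The full proof is in Appendix \ref{app:k}.

\begin{remark}[Other Restarting Policies]
Suppose a policy has expected regret at most $\rho$ against every \emph{fixed} arm over up to $n$ rounds, whatever the mean sequences. Restart it in each epoch, and compare it with the arm that is best in the first round of that epoch. By Lemma \ref{lem:key}, the resulting regret is at most $2\rho/\Delta+12L\Delta^2T$.
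\end{remark}

\section{Conclusions and Future Directions}

The $T^{3/5}$ rate follows from the fact that the best mean reward is convex up to a parabola. This gives a short analysis of Budgeted Exploration and shows that the policy is nearly optimal in $k$ as well as in $T$. Our tuning requires knowledge of $L$, and convexity captures only second-order smoothness. It would be interesting to find an equally short argument for smooth rewards with $\beta\ge3$ that has the dependence on $k$ in Theorem \ref{thm:lb}.

\appendix

\section{Proof of Theorem \ref{thm:lb}: The Lower Bound}\label{app:lb}

\begin{proof}[Proof of Proposition \ref{prop:bump}]
Each nonzero piece equals $\pm h\sin^\beta(\pi x/\Delta)$, which vanishes to order $\beta$ at every $x_i$. Hence $\mu$ is $(\beta-1)$-times continuously differentiable. By Euler's formula, $\sin^\beta(\pi x/\Delta)$ is a combination of complex exponentials with frequencies at most $\pi\beta/\Delta$ in absolute value, and the moduli of the coefficients sum to $1$. So on each piece, $|\mu^{(j)}|\le h(\pi\beta/\Delta)^j\le L$ for $1\le j\le\beta$. The cases $j=1$ and $j=\beta$ give the two Lipschitz conditions.
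\end{proof}

We use two textbook facts. Pinsker's inequality states that $|P(E)-Q(E)|\le\sqrt{\KL(Q\|P)/2}$ for every event $E$. The chain rule states that, for the laws $Q$ and $P$ of one policy's history in two instances, $\KL(Q\|P)$ is the $Q$-expectation of the sum, over the observed rounds, of the divergence between the two reward laws of the pulled arm.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Take
\[
n=\Big\lfloor\Big(\frac{k(\pi\beta T)^{2\beta}}{8L^2}\Big)^{1/(2\beta+1)}\Big\rfloor,
\qquad\text{so that}\qquad nh^2\le\frac k8 .
\]
If $T/k$ is large enough in terms of $\beta$ and $L$, then $4k\le n\le T$, and in particular $h\le\frac12$. Rewards in $\{\pm1\}$ are $1$-subgaussian, so the instances of Definition \ref{def:family} lie in $\Sigma_k(\beta,L)$. Draw $v_1,\dots,v_m$ independently and uniformly.

Fix a round $t$ in epoch $i$, and condition on all $v_j$ with $j\ne i$. Let $P_v$ be the law of the history up to the choice of $A_t$ when $v_i=v$. Let $Q$ be its law when all means in epoch $i$ are replaced by $0$. The divergence of a $\pm1$ variable of mean $0$ relative to one of mean $z$ is $-\frac12\log(1-z^2)$, which is at most $h^2$ for $|z|\le h$.

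By the chain rule, $\KL(Q\|P_v)$ is therefore at most $h^2$ times the $Q$-expected number of pulls of arm $v$ in epoch $i$ (of arm $1$, if $k=1$). Its average over $v$ is at most $nh^2/k\le\frac18$. There are at least two arms, so the inequalities of Pinsker and Jensen give
\[
\operatorname*{avg}_v P_v(A_t=v)\le\operatorname*{avg}_v Q(A_t=v)+\sqrt{\tfrac1{16}}\le\tfrac34 .
\]
Hence the expected cost of round $t$ is at least $\frac14\psi(t/T)$.

We have $\psi\ge2^{-\beta}h$ on the middle two thirds of a full epoch, which contain at least $\lfloor2n/3\rfloor\ge n/2$ rounds. There are at least $T/(2n)$ full epochs. So the regret, averaged over the family, is at least $2^{-\beta}hT/16$. Finally, $h=L(n/(\pi\beta T))^\beta$ is at least $L^{1/(2\beta+1)}(k/T)^{\beta/(2\beta+1)}$ times a positive constant that depends only on $\beta$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}: The Key Lemma}\label{app:key}

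Extend each $\mu_a$ to $\mathbb R$ along its tangent lines at $0$ and $1$. Both $\mu_a$ and $\mu_a'$ remain $L$-Lipschitz. Therefore
\[
f_a(x)=\mu_a(x)+\tfrac L2x^2\qquad\text{and}\qquad F(x)=\max_af_a(x)
\]
are convex. Let $F'$ be the right derivative of $F$. It is nondecreasing, and $|F'(x)-Lx|\le L$ because $\max_a\mu_a$ is $L$-Lipschitz. Put
\[
\eps_i=\Delta\big(F'(x_{i+1})-F'(x_{i-2})\big)\ge0 .
\]
These numbers telescope. Since $m\Delta\le2$,
\[
\sum_{i=1}^m\eps_i=\Delta\sum_{j=-1}^{1}\big(F'(x_{m+j})-F'(x_j)\big)\le3\Delta(Lm\Delta+2L)\le12L\Delta .
\]

Now fix an arm $a$ and let $\gamma=F-f_a\ge0$, so that $\gamma(t/T)=g_a(t)$. For rounds $t,t'$ in epoch $i$, write $x=t/T$ and $x+u=t'/T$. Then
\begin{align*}
g_a(t')-2g_a(t)&\le\gamma(x+u)-2\gamma(x)+\gamma(x-u)&&\text{since $\gamma\ge0$,}\\
&\le F(x+u)-2F(x)+F(x-u)&&\text{since $f_a$ is convex,}\\
&\le|u|\,\big(F'(x+|u|)-F'(x-|u|)\big)&&\text{since $F$ is convex.}
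\end{align*}
The last expression is at most $\eps_i$, because $|u|\le\Delta$ and $x\in[x_{i-1},x_i]$.\qed

\section{Proof of Lemma \ref{lem:noise}: The Noise Bound}\label{app:noise}

Ville's maximal inequality states that a nonnegative supermartingale started at $1$ ever reaches a level $c>0$ with probability at most $1/c$. We may assume $N\ge1$. Let $N_t$ be the number of pulls of the arm in the epoch up to round $t$, and let $W_t$ be their total noise. The rewards of round $t$ are subgaussian and independent of $A_t$ and the past. So $\exp(\lambda W_t-\lambda^2N_t/2)$ is such a supermartingale for every $\lambda$. If $|W_t|>y$ while $N_t\le N$, then for one of the two values $\lambda=\pm y/N$ it exceeds $\exp(y^2/(2N))\ge T$. This has probability at most $2/T$.\qed

\section{Proof of Proposition \ref{prop:one}: The One-armed Case}\label{app:one}

Fix epoch $i$ and apply Lemma \ref{lem:noise} to arm $1$ with $y=B$ and $N=n$. Gaps are at most $1$ here, so the failure event contributes at most $n\cdot2/T\le2$ to the expected cost. Outside that event, the score is always within $B$ of the sum of $r_1$ over the pulls made so far.
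\begin{itemize}
\item If $r_1>0$ throughout the epoch, the score never drops below $-B$, and the cost is $0$.
\item If $r_1<0$ throughout, only pulls of arm $1$ have a cost. Before the last such pull the score is at least $-B$, so the cost up to then is at most $2B$. The total is at most $2B+1$.
\item Otherwise, each arm has gap $0$ in some round of the epoch. By Lemma \ref{lem:key}, the cost is at most $n\eps_i$.
\end{itemize}
The regret is thus at most $m(2B+3)+n\sum_i\eps_i\le(4B+6)/\Delta+12L\Delta^2T$.\qed

\section{Proof of Proposition \ref{prop:k}: The Multi-armed Case}\label{app:k}

We may assume $B\ge60$ and $L\Delta^2\le1$, since otherwise the trivial bound $2T$ suffices. Fix epoch $i$ and set
\[
\eta=2\eps_i+\frac{50\log T}{B},\qquad N=\Big\lfloor\frac B\eta\Big\rfloor .
\]
Then $N\eps_i\le B/2$ and $2N\log T\le(B/5)^2$. Apply Lemma \ref{lem:noise} to every arm with $y=B/5$. The failure events contribute at most $2n\cdot2k/T\le4k$ to the expected cost of the epoch. Assume from now on that none occurs.

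\medskip\noindent\textbf{Scores track costs.}
The arms of a sweep are pulled in different rounds, so we first bound the movement of $r^*$. On the epoch, $q(t)=\frac L2(t/T-x_{i-1})^2$ increases within $[0,\frac12]$. The sequence $r^*+q$ is convex with values in $[-1,\frac32]$, so its total variation is at most $5$. Hence $r^*$ has total variation at most $6\le B/10$ on the epoch.

At the end of a sweep $s\le N$, let $S_a$ be the score of arm $a$, and let $G_a$ be the total cost of its pulls in the epoch. Then $S_a+G_a$ is the sum of $r^*$ over those pulls, plus their noise. If $a$ and $b$ both take part in sweep $s$, each has been pulled once in every sweep so far. Sweeps occupy disjoint time intervals, so the two sums of $r^*$ differ by at most $B/10$. Adding the two noise terms gives
\begin{equation}\label{eq:track}
\big|(S_a+G_a)-(S_b+G_b)\big|\le\frac B{10}+\frac{2B}5=\frac B2 .
\end{equation}

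\medskip\noindent\textbf{The first $N$ sweeps.}
Let $a^*$ be a best arm in the first round of the epoch. By Lemma \ref{lem:key}, its gap is at most $\eps_i$ throughout the epoch, so $G_{a^*}\le N\eps_i\le B/2$ during these sweeps. If $a^*$ takes part in a sweep $s\le N$, then \eqref{eq:track} gives
\[
S_b-S_{a^*}\le G_{a^*}+\frac B2\le B
\]
for every arm $b$ in that sweep, and $a^*$ is not removed. By induction, $a^*$ takes part in all these sweeps. Any arm $a$ that survives a sweep $s\le N$ then has $S_{a^*}-S_a\le B$, and \eqref{eq:track} gives
\begin{equation}\label{eq:cost}
G_a\le G_{a^*}+(S_{a^*}-S_a)+\frac B2\le2B .
\end{equation}
Allowing for one last pull, each arm costs at most $2B+2$ during the first $N$ sweeps.

\medskip\noindent\textbf{The later sweeps.}
Suppose $N\ge1$, so that $N\ge B/(2\eta)$. An arm pulled in a later sweep has survived sweep $N$. By \eqref{eq:cost}, one of its first $N$ pulls had gap at most $2B/N\le4\eta$. By Lemma \ref{lem:key}, its gap is at most $8\eta+\eps_i$ throughout the epoch. If $N=0$, then $\eta>B$ and the same bound holds trivially.

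\medskip\noindent\textbf{Summing up.}
The leftover rounds cost at most $2k$. So the expected cost of the epoch is at most
\[
4k+k(2B+2)+n(8\eta+\eps_i)+2k\le3kB+\frac{400\,n\log T}{B}+17n\eps_i .
\]
Summing over the $m\le2/\Delta$ epochs, with $n=\Delta T$ and $\sum_i\eps_i\le12L\Delta$, proves the proposition.\qed

\section{Proofs of Theorems \ref{thm:one} and \ref{thm:k}: Choosing the Parameters}\label{app:tune}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:k}(ii)]
With $B=\sqrt{2n\log T/k}$, Propositions \ref{prop:one} and \ref{prop:k} both bound the regret by
\[
O\Big(T\sqrt{\frac{k\log T}{n}}+\frac{Ln^2}{T}\Big).
\]
At $n_0=L^{-2/5}(k\log T)^{1/5}T^{4/5}$, both terms equal $R=L^{1/5}(k\log T)^{2/5}T^{3/5}$. If $n_0\ge1$, then $\min\{T,n_0\}\le n\le2n_0$, and the bound is $O(R+\sqrt{kT\log T})$. If $n_0<1$, then $R>T\sqrt{\log2}$, and the trivial bound $2T$ suffices.
\end{proof}

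\begin{proof}[Proof of Theorem \ref{thm:k}(i)]
Let $n_1=k^{-3/5}T^{4/5}\ell^{1/5}$. Since $\ell\le kT$, we have $n_1\le T$, so $n=\lceil n_1\rceil$ is a valid epoch length. With $B=\sqrt{n\ell/k}$ and $\log T\le\ell/\log2$, Proposition \ref{prop:k} bounds the regret by $O(T\sqrt{k\ell/n}+Ln^2/T)$. Finally,
\[
T\sqrt{\frac{k\ell}{n}}\le T\sqrt{\frac{k\ell}{n_1}}=k^{4/5}T^{3/5}\ell^{2/5},
\qquad
\frac{Ln^2}{T}\le\frac{2L(n_1^2+1)}{T}=O\big(LT^{3/5}\ell^{2/5}\big).\qedhere
\]
\end{proof}

\end{document}
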